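# One Order for Partitioning Parallel Computation on Any Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meshes are often distributed over processors by ordering their nodes once along a space-filling curve and cutting the order into intervals. We prove that every undirected graph with node and edge weights has an order that serves this purpose. For each $\varepsilon>0$ there is one order in which every partition into $p$ parts, for every $p$, is matched by a partition into at most $p$ intervals. The largest node weight of a part grows by a factor of at most $2+\varepsilon$. The largest boundary and the total cut grow by factors that depend only on $\varepsilon$. The order is therefore within a constant of the optimal bottleneck cost for all numbers of processors and all ratios of computation cost to communication cost. The factor 2 cannot be lowered. For polynomially bounded weights, a randomized polynomial-time algorithm finds such an order on graphs excluding a fixed minor, and loses $O(\sqrt{\log n\log 2p})$ in boundary and cut on general $n$-node graphs.

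**Keywords:** load partitioning and balancing, bottleneck cost, space-filling curves, approximation algorithms.

## 1 Introduction

A good distribution of a parallel workload depends on the machine. A program may be run on different numbers of processors and over networks of different speeds, and the best partitions for two machines may cross each other arbitrarily. One would like to examine the computation once and read off a good partition for any machine afterwards.

We model the computation by an undirected graph whose node weights are amounts of work and whose edge weights are amounts of data exchanged. The *weight* of a set of nodes is its total node weight, its *boundary* is the total weight of the edges leaving it, and its *load* is the sum of the two. The *bottleneck cost* of a partition is the largest load of a part.

Mao and Nicol [11] proposed PAIRING, which repeatedly merges nodes in pairs along heavy edges, so that one run gives a partition for every power of two. For computation-heavy instances they showed it to be optimal on hypercubes and some tori, and nearly optimal on a class of trees. They left arbitrary computations open. Space-filling curves [5] and linear embeddings [2] pursue the same aim. They fix an order of the nodes and leave a chain partitioning problem, which is easy [1, 12]. The guarantees that we know for these methods concern special graphs, such as grids.

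For general graphs and one given $p$, Bansal et al. [3] approximate the largest boundary within $O(\sqrt{\log n\log p})$, and within a constant when a minor is excluded, using parts of $2+\varepsilon$ times the ideal size. Räcke and Stotz [15] obtain size $1+\varepsilon$ with a larger ratio. For the total cut alone, recursive bisection with relaxed balance loses $O(\log p)$ [16], and the doubling method of incremental approximation [10] shows that one hierarchy can be within a constant for all $p$. Doubling does not control the largest boundary, since the cuts of many levels can pile up on one part. A tree that approximates all cuts [13] does control it, but such a tree must lose $\Omega(\log n)$, even on series-parallel graphs. Hajiaghayi [7] recently showed that $\Theta(\log n)$ is the exact order.

In this paper, we show that partitioning avoids this logarithm. Every weighted graph has one order whose intervals match every partition in weight, boundary and total cut at once, up to constant factors. To our knowledge, no bound independent of $n$ and $p$ was known for the largest boundary or for the bottleneck cost. For polynomially bounded weights, our algorithm ORDERING attains for all $p$ simultaneously the guarantees that [3] gives for one $p$. Our partitions have at most $p$ parts, so some processors may be idle.

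Several tools are borrowed. Covering the graph by good sets and then repairing the overlaps comes from [3, 17]. Splitting off a set that holds much more of a cluster's boundary than it costs to remove, with the help of a minimum cut, comes from hierarchical decompositions [4, 14]. Two ingredients are new. The first makes an arbitrary cut safe by introducing it gradually, removing the endangered sets in order of boundary and then of weight. The second passes budgets from clusters to their children so that, against every partition, the cost forms a geometric series.

Section 2 formulates the problem and states the main theorem. Section 3 describes ORDERING, and Section 4 analyzes it. Section 5 gives three lower bounds, including one for pairing. Section 6 closes with open questions.

## 2 Problem formulations

Let $G=(V,E,w,c)$ have $n\ge2$ nodes, positive integer node weights $w$ and positive integer edge weights $c$. For disjoint sets, $c(S,T)$ is the weight of the edges between them. We write
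$$\delta(S)=c(S,V\setminus S),\qquad d_A(S)=c(S,A\setminus S)\quad(S\subseteq A).$$
A *measure* is a nonnegative function on nodes, summed over sets. With the measure $\mu_A(v)=c(\{v\},V\setminus A)$ on $A$, we have $\delta(S)=\mu_A(S)+d_A(S)$ for $S\subseteq A$. Every function $F$ that is a cut function plus a measure satisfies
$$F(S\cap T)+F(S\cup T)\le F(S)+F(T),\qquad F(S\setminus T)\le F(S)+F(T).\tag{1}$$

For a partition $\mathcal P$ of a set, $\mathrm{cut}(\mathcal P)$ is the weight of the edges joining different parts, and $\mathcal P|A$ is the partition induced on $A$. A partition of $V$ has *profile* $(p,W,B,C)$ if it has $p$ nonempty parts, largest weight $W$, largest boundary $B$ and cut $C$. Note that $w(V)\le pW$ and $C\le pB/2$.

UNIVERSAL ORDER

INSTANCE: A weighted graph $G$ and numbers $\gamma,K\ge1$.

QUESTION: Is there an order of $V$ such that, for every partition with any profile $(p,W,B,C)$, some partition into at most $p$ intervals has weights at most $\gamma W$, boundaries at most $KB$ and cut at most $KC$?

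**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(a) Every weighted graph has an order such that, for every partition with any profile $(p,W,B,C)$, some partition into at most $p$ intervals has weights at most $(2+\varepsilon)W$, boundaries $O(B/\varepsilon^3)$ and cut $O(C)$. The implied constants are absolute.*

*(b) For fixed $\varepsilon$ and polynomially bounded weights, a randomized polynomial-time algorithm finds, with high probability, one order for which the three bounds are $(2+\varepsilon)W$, $KB$ and $KC$. Here $K=O_\varepsilon(\sqrt{\log n\log 2p})$ in general, and $K=O_\varepsilon(h^2)$ if $G$ has no $K_{h,h}$ minor.*

Given the order, $p$, and bounds on weight and boundary, the best intervals are found by dynamic programming.

We prove both parts by a reduction to the following problem. From now on $\varepsilon$ is rational, $0<\varepsilon\le1/2$, and $r=\lceil40/\varepsilon\rceil$.

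SMALL SET

INSTANCE: A set $R\subseteq V$ and measures $m,\eta$ on $R$. Call $X\subseteq R$ *admissible* if $m(X)\le1$ and $\eta(X)>0$.

OUTPUT: Failure if no set is admissible. Otherwise, a set $Y\subseteq R$ with $m(Y)\le1+\varepsilon$ and $\eta(Y)>0$ such that
$$\frac{d_R(Y)}{\eta(Y)}\le\alpha(m(R))\,\frac{d_R(X)}{\eta(X)}\quad\text{for every admissible }X.$$

A procedure for this problem is an *oracle* of ratio $\alpha(\cdot)$, where $\alpha\ge1$ is nondecreasing. Exhaustive search gives $\alpha=1$. Bansal et al. [3, Theorem 2.1(I) and Section 2.3] give randomized polynomial-time oracles with $\alpha(q)=O_\varepsilon(\sqrt{\log n\log(q+2)})$, and with $\alpha=O_\varepsilon(h^2)$ when there is no $K_{h,h}$ minor. Their formulation needs $m(R)\ge2$, which we ensure by adding an isolated node with $m=2$ and $\eta=0$.

## 3 An Algorithm

ORDERING repeatedly refines a partition of $V$. Every part that appears at any time is a *cluster*. Any two clusters are disjoint or nested, so a depth-first listing makes every cluster an interval. This listing is the output.

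Several loops below run through a geometric progression. The proofs use only terms bounded by a fixed polynomial in $n$, $w(V)$, $c(E)$, $1/\varepsilon$ and $\alpha(250n)$. Each loop stops once it has passed this bound.

### 3.1 Candidate partitions

**Lemma 1.** *Let $\mathcal Y$ be a family of subsets of $A$, and let $z>0$. Suppose that for every measure $\eta$ with $\eta(A)=z$ we can find $Y\in\mathcal Y$ with $d_A(Y)<\eta(Y)$. Then, in randomized polynomial time and with polynomially many such searches, we can partition $A$ into subsets of members of $\mathcal Y$ with cut less than $2z$.*

**Proof** The system $\eta\ge0$, $\eta(A)=z$, $\eta(Y)\le d_A(Y)$ for $Y\in\mathcal Y$ is infeasible, and the search finds a violated constraint. The ellipsoid method [6] gives polynomially many sets whose constraints already make it infeasible. Subject to these constraints and $\eta\ge0$, the maximum of $\eta(A)$ is less than $z$. Duality gives numbers $x_Y\ge0$ on these sets with $\sum_{Y\ni v}x_Y\ge1$ for all $v\in A$ and $\sum_Yx_Yd_A(Y)<z$.

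We round as in [8]. Draw the sets without replacement, with probabilities proportional to $x_Y$, and give each node to the first set containing it. An edge is cut only if the first set that meets it contains just one endpoint. This has probability at most the sum of $x_Y$ over the sets containing just one endpoint. The expected cut is therefore less than $z$, and a trial succeeds with probability at least $1/2$. □

Call $P\subseteq A$ *closed in $A$* if $\delta(P)\le\delta(S)$ whenever $P\subseteq S\subseteq A$. By (1), a closed set satisfies
$$\delta(S\cap P)\le\delta(S)\quad\text{for all }S\subseteq A.\tag{2}$$

**Lemma 2.** *Suppose that each part of a partition of $A$ lies in a subset of $A$ of boundary at most $y$. Then we can find a partition of $A$ into closed sets of boundary at most $y$ whose cut is no larger.*

**Proof** If a part $P$ is not closed, find by a minimum cut a set $P^*$ of least boundary with $P\subseteq P^*\subseteq A$. Replace $P$ by $P^*$ and delete $P^*$ from the other parts. The hypothesis is preserved. The cut changes by at most
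$$c(P^*\setminus P,V\setminus P^*)-c(P,P^*\setminus P)=\delta(P^*)-\delta(P)\le-1.$$
After at most $c(E)$ steps all parts are closed, and then the hypothesis bounds their boundaries by $y$. □

We prepare two kinds of lists. In both, $z$ runs through $\frac12,1,2,4,\ldots$, and an application of Lemma 1 is abandoned if one of its searches fails.

- The *weight list* consists of partitions of $V$ and includes $\{V\}$. For each $z$ and each $s=1,1+\varepsilon,(1+\varepsilon)^2,\ldots$, apply Lemma 1 to $\{Y:w(Y)\le(1+\varepsilon)s\}$. Search by calling the oracle on $V$ with $m=w/s$.
- The *boundary list of $A$* consists of partitions of $A$ into closed sets and includes $\{A\}$. For each $z$ and each $f=1,r,r^2,\ldots$, apply Lemma 1 to $\{Y\subseteq A:\delta(Y)\le5f\}$, and then apply Lemma 2. Search by calling the oracle on $A$ with $m=\mu_A/(2f)+\eta/(2H)$ for every $H=z2^{-i}\ge z/(2n)$, $i\ge0$.

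Let $\kappa_A(y)$ be the least cut of a member of the boundary list of $A$ whose boundaries are all at most $y$, or $\infty$ if there is none.

### 3.2 Making a cut safely

By (2), cutting along a member of a boundary list never increases the boundary of a set. A member of the weight list may increase it greatly. Procedure SHIELD prepares for such a cut.

Its input is a cluster $A$ and a partition $\mathcal N$ of $A$. Write $\mu=\mu_A$. Let $\Delta(v)$ be $\mu(v)$ plus the weight of the edges at $v$ cut by $\mathcal N$, so that $\Delta(A)=\delta(A)+2\,\mathrm{cut}(\mathcal N)$. For a parameter $\tau\le1$ and $R\subseteq A$, define
$$F(S)=\tau\Delta(S)+d_A(S),\qquad \nu_R(v)=\tau\Delta(v)+c(\{v\},A\setminus R)\quad(v\in R).$$
Thus $F(S)=\nu_R(S)+d_R(S)$ for $S\subseteq R$. The oracle is called on $R$ with
$$\eta=\nu_R,\qquad m=\frac1{1+\varepsilon}\Big(\frac ws+\frac{\varepsilon(\nu_R+\mu)}{2f}\Big).\tag{3}$$

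```
SHIELD(A, N):
   τ := the largest of 1, 1/2, 1/4, ... with τΔ(A) ≤ 1;
   start from the partition {A};
   while τ ≤ 1 do                               (one round)
      replace each current part U by the pieces of SWEEP(U);
      τ := 2τ;
   intersect the current parts with the parts of N.

SWEEP(U):
   R := U;
   for f = 1, r, r², ... do
      for s = 1, 1+ε, (1+ε)², ... do
         while the oracle, called with (3), returns a set Y
               with 4·d_R(Y) ≤ ν_R(Y) do
            R' := a set of least F with R\Y ⊆ R' ⊆ R;
            output the piece R\R';
            R := R';
   output R as the last piece, if it is not empty.
```

The set $R'$ is found by a minimum cut.

### 3.3 The stages

Let $T\ge0$ be least with $66^T\ge c(E)$. For $t<T$, let $\mathcal N_t$ have the least largest weight among the members of the weight list with cut at most $66^t$. Let $\mathcal N_T$ be the partition into single nodes.

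The algorithm works in stages $0,\ldots,T$. Each cluster $A$ of stage $t$ has an integer *credit* $a(A)\ge0$ and a *budget*
$$\beta(A)=\delta(A)+\mathrm{cut}(\mathcal N_t|A)+a(A).$$
The clusters of stage 0 are the connected components, with credit 0. A set that occurs in several stages is treated separately in each.

```
ORDERING:
   for t = 0, ..., T and each cluster A of stage t do
   1. x := the largest of β(A), β(A)/2, ... that is below 1;
      repeat
         among the members of the boundary list of A with cut ≤ x,
            choose one with the least largest boundary;
         intersect the current parts of A with its parts;
         x := 2x;
      until x > β(A) or x = 0;
   2. apply SHIELD(A', N_t|A') to each current part A' of A;
      the resulting parts are the children of A, of stage t+1;
   3. divide a credit of 2β(A) among the children.
```

It remains to specify step 3. For a child $L$, let $h(L)$ be the least boundary of a cluster $U$ with $L\subseteq U\subseteq A$. For integers $y\ge0$ put
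$$g_L(y)=\begin{cases}\kappa_L(y)&\text{if }h(L)>y,\\0&\text{otherwise,}\end{cases}$$
and put $g_L(-1)=\infty$. Each $g_L$ is nonincreasing and eventually zero. Let $y_A$ be the largest $y$ with $\sum_Lg_L(y)>2\beta(A)$. Choose integer credits with
$$g_L(y_A+1)\le a(L)\le g_L(y_A),\qquad\sum_La(L)=2\beta(A).\tag{4}$$

For fixed $\varepsilon$ and polynomially bounded weights, the algorithm takes polynomial time and makes polynomially many oracle calls. Repetition makes all its random steps succeed with high probability, and we assume below that they do.

## 4 How Close to Optimal is ORDERING?

In this section we prove the following theorem and derive Theorem 1 from it.

**Theorem 2.** *Let $\mathcal Q$ be any partition of $V$, with profile $(p,W,B,C)$, and put $\alpha=\alpha(250p)$. Then $V$ has a partition into clusters of ORDERING with weights at most $(1+\varepsilon)^3W$, boundaries at most $20r^2\alpha B$ and cut at most $18000\,\alpha C$.*

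Fix $\mathcal Q$, which the algorithm does not see. If $C=0$, the connected components will do, so assume $B,C\ge1$. Let $\Lambda$ be the least power of $r$ with $\Lambda\ge20\alpha B$, and let $\theta=r\Lambda\le20r^2\alpha B$. Let $s^*$ be the least power of $1+\varepsilon$ with $s^*\ge W$. Write $C_A=\mathrm{cut}(\mathcal Q|A)$. We use three terms.

- A cluster is *good* if its weight is at most $(1+\varepsilon)^3W$ and its boundary is at most $\theta$.
- A set is *open* if it lies in no good cluster.
- A set $A$ is *tame* if $\delta(X\cap A)\le\Lambda$ for all $X\in\mathcal Q$.

For every $R\subseteq V$ and $X\in\mathcal Q$ we have $d_R(X\cap R)\le B$.

**Lemma 3.** *(a) The weight list has a member with weights at most $(1+\varepsilon)^2W$ and cut at most $8\alpha C$.*

*(b) If $A$ is tame, then $\kappa_A(\theta)\le16\alpha C_A$.*

**Proof** (a) Take $s=s^*$, so that $m(V)\le p$. If $\eta(V)=z$, some $X\in\mathcal Q$ has $\eta(X)>0$ and $\delta(X)/\eta(X)\le2C/z$. This set is admissible, so the search succeeds whenever $z>2\alpha C$. The least such $z$ is at most $4\alpha C$, and Lemma 1 applies.

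(b) Take $f=\Lambda$, and let $\eta(A)=z$. The parts of $\mathcal Q|A$ with $\eta<z/(2p)$ hold less than $z/2$ in total. Hence some part $X$ of $\mathcal Q|A$ has $\eta(X)\ge z/(2p)$ and $d_A(X)/\eta(X)\le4C_A/z$. Consider the call with $H/2<\eta(X)\le H$. Tameness gives $\mu_A(X)\le\Lambda$ and $\mu_A(A)\le p\Lambda$, so $X$ is admissible and $m(A)\le2p$.

The returned set has $\mu_A(Y)\le4\Lambda$ and $\eta(Y)\le4H<8\eta(X)$. Therefore $d_A(Y)\le8\alpha d_A(X)\le\Lambda$, and $\delta(Y)\le5\Lambda$. Also $d_A(Y)/\eta(Y)\le4\alpha C_A/z$, so the search succeeds whenever $z>4\alpha C_A$. If $C_A>0$, the least such $z$ is at most $8\alpha C_A$. If $C_A=0$, then $z=1/2$ gives a cut less than 1, which is 0. Lemma 2 finishes the proof, since $5\Lambda\le\theta$. □

**Lemma 4.** *Suppose that SWEEP removes the piece $P=R\setminus R'$ at parameters $f,s$. Then:*

*(a) $P\ne\emptyset$ and $F(R)-F(R')\ge3d_R(P)$;*

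*(b) $w(P)\le(1+\varepsilon)^2s$, and both $F(P)$ and $\delta(P)$ are at most $10f/\varepsilon$;*

*(c) $F(S\cap R')\le F(S)$ and $F(S\cap P)\le2F(S)$ for all $S\subseteq R$.*

**Proof** For $Z\subseteq R$ we have $F(R\setminus Z)=F(R)-\nu_R(Z)+d_R(Z)$. The choice of $R'$ thus gives
$$F(R)-F(R')=\nu_R(P)-d_R(P)\ge\nu_R(Y)-d_R(Y)\ge\tfrac34\nu_R(Y)>0.$$
Since $P\subseteq Y$, this also gives $d_R(P)\le d_R(Y)\le\nu_R(Y)/4$, and (a) follows.

From $m(Y)\le1+\varepsilon$ we get $w(Y)\le(1+\varepsilon)^2s$ and $\nu_R(Y)+\mu(Y)\le8f/\varepsilon$. Hence $F(P)+\mu(P)\le10f/\varepsilon$. As $\delta(P)\le F(P)+\mu(P)$, we have (b).

The set $S\cup R'$ competes with $R'$ in the minimization, so $F(S\cup R')\ge F(R')$. By (1), $F(S\cap R')\le F(S)$, and then $F(S\cap P)\le F(S)+F(S\cap R')\le2F(S)$. □

The next lemma is the key step. Its bound on the children is no weaker than its hypothesis on the parent, so nothing accumulates over the stages.

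**Lemma 5.** *The final partition of SHIELD$(A,\mathcal N)$ has cut at most $2\delta(A)+5\,\mathrm{cut}(\mathcal N)$. If $A$ is tame and $\Delta(A)\le120p\Lambda$, then every open part of this partition is tame.*

**Proof** We show that before the round with parameter $\tau$, the current partition of $A$ has cut at most $\tau\Delta(A)$. Initially the cut is 0. If the bound holds, the current parts satisfy
$$\sum_UF(U)\le3\tau\Delta(A).\tag{5}$$
By Lemma 4(a), SWEEP$(U)$ cuts at most $F(U)/3$. The round therefore ends with cut at most $2\tau\Delta(A)$, as required. After the last round the cut is at most $2\Delta(A)$, and adding $\mathrm{cut}(\mathcal N)$ proves the first assertion.

For the second, fix $X\in\mathcal Q$. We claim that *if $F(X\cap U)\le\Lambda$, then every open piece $P$ of SWEEP$(U)$ has $F(X\cap P)\le\Lambda/2$.* There are three kinds of pieces.

*Pieces removed with $f<\Lambda$.* Here $f\le\Lambda/r$, so $F(P)\le\Lambda/4$ by Lemma 4(b). Hence $F(X\cap P)\le F(P)+d_P(X\cap P)\le\Lambda/4+B\le\Lambda/2$.

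*Pieces removed with $f=\Lambda$ and $s\le s^*$.* These are good by Lemma 4(b), so they are not open.

*All later pieces, including the last.* Consider $R$ when the while loop for $f=\Lambda$ and $s=s^*$ stops, and put $X'=X\cap R$. By Lemma 4(c), $\nu_R(X')\le F(X')\le\Lambda$. By tameness, $\mu(X')\le\Lambda$. Thus $m(X')\le1$ in (3). Moreover, $\nu_R(R)=F(R)\le F(U)\le3\Delta(A)$ by Lemma 4(a) and (5), and $\mu(R)\le\Delta(A)$. Therefore
$$m(R)\le p+\frac{4\Delta(A)}{2\Lambda}\le250p.$$
If $\nu_R(X')>0$, then $X'$ is admissible, and the loop stopped because the oracle returned a set of ratio greater than $1/4$. In either case $\nu_R(X')\le4\alpha\,d_R(X')$, and so $F(X')\le5\alpha B\le\Lambda/4$. Lemma 4(c) now gives $F(X\cap P)\le\Lambda/2$ for every later piece. This proves the claim.

In the first round $F(X\cap A)\le1+B\le\Lambda$. Doubling $\tau$ at most doubles $F$, and every superset of an open set is open. By induction on the rounds, every open part $U$ left by the last round satisfies
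$$\Delta(X\cap U)+d_A(X\cap U)\le\Lambda/2.$$
For $Z\in\mathcal N$, each edge leaving $X\cap U\cap Z$ leaves $A$, or is cut by $\mathcal N$, or is counted in $d_A(X\cap U)$. Hence $\delta(X\cap U\cap Z)\le\Lambda/2$. □

**Lemma 6.** *Let $A$ be a cluster of stage $t\le T$.*

*(a) The partition of $A$ into its children has cut at most $15\beta(A)$.*

*(b) The budgets of stage $t$ sum to at most $2\cdot66^t$, and the partition of $V$ at stage $t+1$ has cut at most $31\cdot66^t$.*

*(c) If $A$ is tame and $\beta(A)\le30p\Lambda$, then its open children are tame.*

*(d) If $\kappa_A(\theta)\le\beta(A)$, then $A$ has a partition into clusters of boundary at most $\theta$ with cut at most $4\kappa_A(\theta)$.*

**Proof** Write $\beta=\beta(A)$. Step 1 cuts at most $2\beta$, so its parts $A'$ have total boundary at most $\delta(A)+4\beta$. By Lemma 5, step 2 cuts at most $2\delta(A)+8\beta+5\,\mathrm{cut}(\mathcal N_t|A)\le13\beta$. This proves (a).

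The children therefore have total boundary at most $31\beta$, and their total credit is $2\beta$. If $b_t$ is the total budget of stage $t$, then $b_0\le1$ and $b_{t+1}\le33b_t+66^{t+1}$. Induction gives $b_t\le2\cdot66^t$. The cut at stage $t+1$ is half the total boundary, which proves (b).

For (c), each $A'$ is tame by (2). In the call of SHIELD on $A'$ we have
$$\Delta(A')\le\delta(A)+2\beta+2\,\mathrm{cut}(\mathcal N_t|A)\le4\beta\le120p\Lambda,$$
so Lemma 5 applies.

For (d), put $\kappa=\kappa_A(\theta)$ and look at step 1 just after the first pass with $x\ge\kappa$. The member chosen in that pass has boundaries at most $\theta$. By (2), so do the current parts. If $\kappa\ge1$, then $x<2\kappa$ and the cut so far is at most $2x$. If $\kappa=0$, this is the first pass, so $x<1$ and the cut is 0. □

**Proof of Theorem 2** Let $t_0$ be the least $t$ with $66^t\ge8\alpha C$, or $T$ if that is smaller. Then $66^{t_0}\le528\alpha C$. By Lemma 6(b), every budget up to stage $t_0$ is at most
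$$1056\,\alpha C\le528\,\alpha pB\le30p\Lambda.$$
The connected components are tame. By Lemma 6(c), so are all open clusters of stage $t_0+1$. The clusters of that stage refine $\mathcal N_{t_0}$, so they have weights at most $(1+\varepsilon)^2W$ by Lemma 3(a). Their partition has cut at most $31\cdot528\,\alpha C=16368\,\alpha C$. We must bound the further cost of reducing the boundaries.

Call the open clusters of stage $t_0+1$ *active*. An active cluster $A$ is *final* if $\kappa_A(\theta)\le\beta(A)$. If it is not final, its open children are also called active.

Every active cluster is tame, by induction. Indeed, if $A$ is active, tame and not final, then Lemma 3(b) gives $\beta(A)<\kappa_A(\theta)\le16\alpha C\le30p\Lambda$, and Lemma 6(c) applies. A tame cluster with one node is good, so no cluster of stage $T+1$ is active.

Start from the partition of stage $t_0+1$. Replace each nonfinal active cluster by its children, and each final cluster by the partition of Lemma 6(d), whose parts are good. In the resulting partition every part lies in a good cluster. Put
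$$\varphi(A)=\min\{\beta(A),\kappa_A(\theta)\}.$$
A replacement adds at most $15\varphi(A)$ to the cut if $A$ is not final, and at most $4\varphi(A)$ if it is.

Let $A$ be active and not final. All its subsets have weight at most $(1+\varepsilon)^2W$, so a child $L$ is open exactly when $h(L)>\theta$. There are two types of such $A$.

*Type 1: $\theta\le y_A$.* By (4), $a(L)\le g_L(\theta)$ for every child. A child with positive credit is therefore open and has $\varphi(L)\ge a(L)$. So the values of $\varphi$ on the active children sum to at least $2\beta(A)=2\varphi(A)$.

*Type 2: $\theta>y_A$.* By (4), every open child has $\kappa_L(\theta)=g_L(\theta)\le a(L)\le\beta(L)$. So all active children are final.

Let $\Phi_0$, $\Phi_1$ and $\Phi_2$ be the sums of $\varphi$ over the final clusters, the clusters of type 1 and the clusters of type 2. No final cluster descends from another, so they are pairwise disjoint. The same is true of the clusters of type 2. Lemma 3(b) gives $\Phi_0\le16\alpha C$ and $\Phi_2\le16\alpha C$. Summing the inequality for type 1 gives $2\Phi_1\le\Phi_0+\Phi_1+\Phi_2$, so $\Phi_1\le32\alpha C$.

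The replacements add at most $15(\Phi_1+\Phi_2)+4\Phi_0\le784\alpha C$, and the total cut is below $18000\,\alpha C$. The maximal good clusters form a coarser partition of $V$, so their cut is no larger. □

**Proof of Theorem 1** Take the partition of Theorem 2, and put $W'=(1+\varepsilon)^3W$ and $K_0=20r^2\alpha\ge18000\alpha$. Its parts are intervals, and their boundaries sum to at most $2K_0C\le K_0pB$. Give each part $U$ the size
$$\frac{w(U)}{W'}+\frac{\varepsilon\,\delta(U)}{K_0B},$$
omitting the second term if $B=0$. Each size is positive and at most $1+\varepsilon$, and the sizes sum to at most $(1+\varepsilon)p$.

Group the parts from left to right, ending a group as soon as its size reaches $1+\varepsilon$. This gives at most $p$ intervals, each of size at most $2(1+\varepsilon)$. Their weights are at most $2(1+\varepsilon)^4W\le(2+30\varepsilon)W$. Their boundaries are at most $3K_0B/\varepsilon=O(\alpha B/\varepsilon^3)$. Grouping does not increase the cut. Rescale $\varepsilon$, and use the exact oracle for (a) and the oracles of [3] for (b). □

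We now return to the bottleneck cost. If a unit of work costs $\lambda>0$ times as much as a unit of communication, the load of $S$ is $\lambda w(S)+\delta(S)$. Let $OPT(p,\lambda)$ be the least bottleneck cost of a partition into at most $p$ parts. The model of [11] is $\lambda=1$.

**Theorem 3.** *There is an absolute constant $K$ such that every weighted graph has the following properties.*

*(a) One order has, for every $p$ and $\lambda$, a partition into at most $p$ intervals of bottleneck cost at most $K\cdot OPT(p,\lambda)$.*

*(b) For each $\lambda$ there are partitions $\mathcal P_0,\mathcal P_1,\ldots$, each refining the one before, such that $\mathcal P_l$ has at most $2^l$ parts and bottleneck cost at most $K\cdot OPT(2^l,\lambda)$.*

**Proof** An optimal partition has $\lambda W\le OPT$ and $B\le OPT$, so (a) follows from Theorem 1(a).

For (b), put $o_l=OPT(2^l,\lambda)$. By Theorem 2 with the exact oracle and $\varepsilon=1/2$, there is a constant $K_1$ such that $V$ has a partition into clusters with loads at most $K_1o_l$ and total load at most $K_12^lo_l$. The maximal clusters of load at most $K_1o_l$ form a coarser partition $\mathcal C_l$, which obeys the same bounds. Since $o_l$ is nonincreasing, $\mathcal C_l$ refines $\mathcal C_{l-1}$.

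Let $\mathcal P_0=\{V\}$. Inside each part of $\mathcal P_{l-1}$, group the members of $\mathcal C_l$, ending a group when the sum of its loads reaches $2K_1o_l$. There are at most $2^{l-1}$ completed groups and at most $2^{l-1}$ leftover groups. Each has load at most $3K_1o_l$, and together they form $\mathcal P_l$. □

## 5 What Cannot Be Improved?

We first show that the weight factor in Theorem 1 is best possible.

**Theorem 4.** *For every $\gamma<2$ and every $K$, there is a weighted tree for which the answer to UNIVERSAL ORDER is no.*

**Proof** Choose $k$ with $\gamma(k+1)<2k$ and $(2-\gamma)k>2$. Take a path on $k^2$ nodes of weight 1, with edges of weight greater than $Kk^2$. Attach $k^2$ leaves of weight $k$ to its first node by edges of weight 1. Suppose that a suitable order exists.

Pairing each leaf with a path node gives a partition with $p=k^2$ and $W=k+1$. The matching intervals have weights below $2k$. So each contains exactly one leaf and fewer than $k$ path nodes.

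Taking the path as one part and the leaves in groups of $k$ gives a partition with $W=B=k^2$. The matching intervals cannot cut the path, so it lies in an interval $I$ with at most $(\gamma-1)k$ leaves. Then $I$ meets at most $(\gamma-1)k+2<k$ intervals of the first kind. These hold fewer than $k^2$ path nodes, a contradiction. □

Next we show that the parts in Theorem 3(b) must be allowed to split into more than two. The result applies to PAIRING with any rule for choosing the pairs, and to recursive bisection with any balance. The instance lies outside the assumption $w\ge|E|$ of [11], under which every partition into equal parts is within a factor 2 of optimal.

**Theorem 5.** *Let $n=2^k$ with $k$ a positive multiple of 3. Give the complete graph on $n$ nodes unit edge weights and node weights $u=n^{1/3}$. Let $\mathcal P_0=\{V\},\mathcal P_1,\ldots,\mathcal P_k$ be partitions in which each part of $\mathcal P_l$ is the union of at most two parts of $\mathcal P_{l+1}$. Then some $\mathcal P_l$ has bottleneck cost greater than $(u/8)\,OPT(2^l,1)$.*

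**Proof** A set of $j$ nodes has load $j(u+n-j)$. Thus $OPT(n,1)\le2n$, and $OPT(p,1)\le un$ for all $p$. We may assume that $\mathcal P_k$ has cost at most $un/4$. A part of $\mathcal P_k$ with $j$ nodes then has $j\le n/4$, hence load at least $jn/2$, and hence $j\le u/2$.

Take $l$ with $2^l=u$. Every part of $\mathcal P_l$ has at most $(n/u)(u/2)=n/2$ nodes, and some part has at least $n/u$ nodes. Its load is at least $n^2/(2u)=(u/2)\,un$. □

Finally, the order has to depend on the node weights.

**Theorem 6.** *Fix $\gamma\ge1$. For every order of a large complete binary tree with $n$ nodes and unit edge weights, there are node weights and a partition with $p,B=O(\gamma)$ such that every partition into at most $p$ intervals of weight at most $\gamma W$ has a boundary of $\Omega_\gamma(\log n)$.*

**Proof** Some prefix of the order has boundary $\Omega(\log n)$, since this is the cutwidth of the tree [9]. Let $p=\lfloor2\gamma\rfloor+1$. Give weight $n$ to $p$ consecutive nodes that include the last node of this prefix, and weight 1 to the others. Making $p-1$ heavy nodes into parts of their own gives a partition with $W\le2n$ and $B\le3p$.

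No interval of weight at most $\gamma W$ contains all the heavy nodes. So some prefix ending among them is a union of at most $p$ of the intervals. Its boundary is at least $\Omega(\log n)-3p$, because the degrees are at most 3. One of these intervals has at least a $1/p$ share of it. □

## 6 Conclusion

We have shown that a weighted undirected graph can be ordered once so that, for any number of identical processors, cutting the order into intervals comes within constant factors of any partition in computation, largest communication and total communication. The weight factor $2+\varepsilon$ is optimal, and repeated pairing cannot give any constant for the bottleneck cost. We have not tried to reduce the other constants, which are large, or the running time. It would be useful to have a nearly linear algorithm for meshes. We also do not know whether one order can preserve every $\ell_q$ norm of the boundaries, or whether the result extends to hypergraphs.
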